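# The Identifiability Threshold of Sparse Boolean Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boolean matrix tri-factorization (BMTF) describes a binary matrix by $r_1$ row clusters, $r_2$ column clusters, and a core that records which of them interact. It is identifiable under mild conditions when the clusters are disjoint, and never when $r_1\neq r_2$ and overlaps are unrestricted. We determine which ranks allow identifiability in between, when each row belongs to at most $K$ clusters. For fixed $K\ge2$ and large $r_1\ge r_2$, identifiable BMTFs exist if $r_2\ge\log_2\binom{r_1}{K}+17$, and none exists if $r_2\le\log_2\binom{r_1}{K}-8\log_2(4K)$. The largest identifiable number of row clusters is therefore $(K/e)2^{r_2/K}$, up to a factor $1+O(\log K/K)$. Random cores attain this limit after a vanishing fraction of their rows is removed. They are then determined by $O(r_1r_2)$ random observations, none of which belongs to a single cluster.**

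***Index Terms*—Boolean matrix tri-factorization, identifiability, overlapping clusters, group testing.**

## I. Introduction

A matrix factorization can be interpreted only if the data determine its factors. For binary data, Kolomvakis, Vandaele and Gillis [1] introduced the model $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$, where $\mathbf A\circ\mathbf B=\min(1,\mathbf{AB})$ is the Boolean product. The factors $\mathbf W$ and $\mathbf H$ assign the rows and columns of $\mathbf X$ to clusters, and the core $\mathbf S$ links the two kinds of clusters. Their algorithm limits the number of clusters to which a row or column may belong. We study the exact form of that model.

**Definition 1** (Sparse BMTF). *A sparse BMTF of $\mathbf X\in\{0,1\}^{m\times n}$ with ranks $(r_1,r_2)$ and overlaps $(K_W,K_H)$ is a decomposition $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$ into binary matrices of sizes $m\times r_1$, $r_1\times r_2$ and $r_2\times n$, with at most $K_W$ ones per row of $\mathbf W$ and at most $K_H$ ones per column of $\mathbf H$. It is identifiable if every sparse BMTF of $\mathbf X$ with these parameters equals $(\mathbf W(:,\pi_1),\mathbf S(\pi_1,\pi_2),\mathbf H(\pi_2,:))$ for some permutations $\pi_1,\pi_2$.*

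By transposition, we may assume $r_1\ge r_2$. The two extreme cases follow from [1]. For $K_W=K_H=1$, identifiable BMTFs exist up to $r_1=2^{r_2}-1$. Without sparsity, none exists once $r_1>r_2$. Identifiability with overlapping clusters was left open.

Uniqueness conditions for two-factor Boolean models appear in [2], [3], and for Boolean Tucker models in [4]. Lin and Xu [5] characterize identifiability of Boolean factor models without pure nodes, assuming that every latent class occurs. Chen et al. [6] recover a random sparse $\mathbf W$ from $\mathbf W\circ\mathbf W^\top$. For tri-factorizations in ordinary arithmetic, see [7], [8]. To our knowledge, the range of ranks in which overlapping Boolean clusters can be identified has not been determined.

The closest quantitative results come from group testing, where the core is *known*. If all unions of at most $K$ rows of $\mathbf S$ must be distinct, then $r_2=\Omega\big(\frac{K^2}{\log K}\log r_1\big)$ for large $r_1$ [9], [10]. This requirement is the Boolean analogue of the spark condition in dictionary learning [11]. If only most unions must be decodable, a random core works with $r_2$ close to $\log_2\binom{r_1}{K}$ [12], [13].

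**Contribution and outline of the paper.** We show that the smaller of these two values remains sufficient when all three factors are unknown, and that no matrix can do substantially better. Section II states this result and proves two preliminary lemmas. Section III contains the main argument, which shows that no other core can reproduce the unions generated by a random one. Section IV proves the converse, and Section V lists what remains open.

## II. The threshold for sparse BMTF

Write $K=K_W$.

**Theorem 1.** *Fix $K\ge2$ and $K_H\ge1$, and let $r_1\ge r_2$ with $r_2$ sufficiently large.*

*(i) If $r_2\ge\log_2\binom{r_1}{K}+17$, there is an identifiable sparse BMTF with ranks $(r_1,r_2)$.*

*(ii) If $r_2\le\log_2\binom{r_1}{K}-8\log_2(4K)$, no sparse BMTF with ranks $(r_1,r_2)$ is identifiable.*

By Stirling's formula, the largest identifiable $r_1$ is
$$\Big(1+O\Big(\frac{\log K}{K}\Big)\Big)\frac Ke\,2^{r_2/K},$$
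with an absolute implied constant, whatever the fixed value of $K_H$.

Neither part follows from counting membership patterns. In (i), every competing core must be excluded. In (ii), the pigeonhole principle shows that some patterns are ambiguous, but $\mathbf W$ need not use those patterns.

We write $N=r_1$, $r=r_2$ and $[r]=\{1,\dots,r\}$. Asymptotic notation refers to $r\to\infty$, and from here on its constants may depend on the fixed parameters. We identify the rows of $\mathbf S$ with sets $S_1,\dots,S_N\subseteq[r]$. For a tuple or set $I$ of indices, let $S_I=\bigcup_{u\in I}S_u$. A family *generates* a set if that set is the union of at most $K$ of its members.

The first lemma deals with $\mathbf H$. A binary matrix is *$k$-cover-free* if no column is dominated by the OR of at most $k$ other columns. It is *$k$-complete* if its columns list, once each, all nonzero vectors with at most $k$ ones.

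**Lemma 1.** *Let $\mathbf Y\in\{0,1\}^{m\times r}$ be $k$-cover-free and let $\mathbf H$ be $k$-complete. Suppose that $\mathbf Y\circ\mathbf H=\mathbf Y'\circ\mathbf H'$, where the sizes are the same and $\mathbf H'$ has at most $k$ ones per column. Then $(\mathbf Y',\mathbf H')=(\mathbf Y,\mathbf H)$ up to permutation.*

*Proof.* If $h'$ has at most $k$ ones, then $\mathbf Y\circ h\le\mathbf Y\circ h'$ implies $h\le h'$. The columns of $\mathbf Y\circ\mathbf H$ are therefore distinct and nonzero. The same holds for $\mathbf H'$, which must then be $k$-complete. So each column of $\mathbf Y'$ is a column of the product, and equals $\mathbf Y\circ h$ for some $h\ne0$.

The column $\mathbf Y\circ e_j$ of the product dominates some column $\mathbf Y\circ h$ of $\mathbf Y'$, which forces $h=e_j$. Thus $\mathbf Y'$ contains all $r$ columns of $\mathbf Y$. The first implication then determines $\mathbf H'$. □

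A *random set* contains each point of $[r]$ independently with probability $p=1-2^{-1/K}$. This is the classical choice in group testing [12], [13], and it makes the union of $K$ independent random sets uniformly distributed.

A tuple of at most $K$ sets is *typical* if, for every $j$, the union of any $j$ of them has size within $r^{2/3}$ of $(1-2^{-j/K})r$. For large $r$, the members of a typical tuple are distinct. By Hoeffding's inequality, independent random sets are atypical with probability $O(e^{-r^{1/3}})$.

**Lemma 2.** *There is $\gamma=\gamma(K)>0$ with the following property for large $r$. Let $1\le j<K$, let $Z,A_1,\dots,A_j$ be fixed, and let $A_{j+1},\dots,A_K$ be independent random sets. The probability that $(A_1,\dots,A_K)$ is typical and has union $Z$ is at most $2^{-(K-j)r/K-\gamma r}$.*

*Proof.* Put $q=2^{-(K-j)/K}\in(1/2,1)$ and $A=A_1\cup\dots\cup A_j$. The probability is zero unless $A\subseteq Z$, $|Z|=r/2+o(r)$ and $|Z\setminus A|=\frac{1-q}{2q}r+o(r)$. The union of the random sets must avoid $[r]\setminus Z$ and contain $Z\setminus A$. This has probability
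$$q^{r-|Z|}(1-q)^{|Z\setminus A|}=q^r\left(\frac{(1-q)^{1-q}}{q^q}\right)^{r/(2q)}2^{o(r)}.$$
The function $q\ln q-(1-q)\ln(1-q)$ vanishes at $1/2$ and $1$ and is strictly concave between them. Hence the fraction is less than one. □

## III. Identifiability via random cores

Fix $0<\lambda\le2^{-16}$. A tuple of indices is typical if the corresponding tuple of sets is. We identify a tuple of distinct indices with its set of entries when the order is irrelevant. In probabilities, $I'$ denotes a uniform element of $[N]^{K-1}$.

**Definition 2.** *A tuple $I\in[N]^K$ is good if it is typical and no other set of at most $K$ indices has union $S_I$.*

*For $A\subseteq[r]$, a $(K-1)$-tuple $I'$ is $A$-exceptional if $A\cup S_{I'}=S_J$ for some typical $K$-set $J$ that is not of the form $I'\cup\{v\}$ with $|S_v\triangle A|\le\sqrt r$. We call such a $J$ a witness.*

**Lemma 3.** *Suppose that $N\ge2^{\sqrt r}$ and $\binom NK\le\lambda2^{r-1}$. Draw $M=N+\lceil N/r\rceil$ independent random sets. With probability $1-o(1)$, one can keep $N$ of them so that the following hold.*

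*(a) Each $S_u$ is typical, and $|S_u\triangle S_v|>r^{3/4}$ for $u\ne v$.*

*(b) If $|E|\le\log_2r$ and $u$ is uniform in $[N]$, the law of $S_u\cap E$ is within $O(1/r)$ in total variation of the corresponding law for a random set.*

*(c) For every $A\subseteq[r]$, we have $\Pr(I'\text{ is }A\text{-exceptional})\le6\lambda$.*

*(d) For every $u$, we have $\Pr((u,I')\text{ is not good})\le6\lambda$.*

*(e) Put $L=r^2$, $R=\binom LK$ and $C=2K\lceil4/\gamma\rceil$. Given any $T_1,\dots,T_L\subseteq[r]$, let $\mathcal J$ be the family of typical $K$-sets $J$ such that $S_J=T_B$ for some $K$-set $B\subseteq[L]$. Then some set $V$ of at most $CL$ indices contains all but at most $6\lambda R$ members of $\mathcal J$.*

*Proof.* We first work with all $M$ sets. Note that $\binom MK\le\lambda2^r$, so $M=O(2^{r/K})$.

Suppose that the sets indexed by $U$ have been revealed, where $|U|=r^{O(1)}$, and that $Z$ is determined by them. Consider the typical $K$-sets $J$ with $S_J=Z$. By uniformity of random unions and Lemma 2, their conditional expected number is at most
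$$\lambda\ \text{ among those with }J\cap U=\emptyset,\qquad r^{O(1)}2^{-\gamma r}\ \text{ among those with }0<|J\cap U|<K.\tag{1}$$

*Property (e).* Fix $T_1,\dots,T_L$. Call a member of $\mathcal J$ isolated if it meets no other member, and let $V$ be the union of the members that are not isolated.

For $y=\lceil6\lambda R\rceil$, the probability that $\mathcal J$ contains $y$ pairwise disjoint members is at most $(\lambda R)^y/y!\le2^{-y}$. This is at most $2^{-2Lr}$, since $R=\Omega(r^4)$. Outside this event, at most $6\lambda R$ members are isolated.

Next put $z=\lceil4/\gamma\rceil L$ and suppose that $|V|>CL=2Kz$. List non-isolated members one at a time, writing $U$ for the union so far. Whenever possible, choose one that meets $U$ without being contained in it, and call this a mixed step. Otherwise choose a member $J$ disjoint from $U$. In the latter case, another member meets $J$ and is also disjoint from $U$, so the next step is mixed.

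The process lasts at least $2z$ steps, and at least $z$ of the first $2z$ are mixed. Each step has at most $R$ possible unions. By (1), the expected number of such sequences is at most
$$2^{2z}R^{2z}\big(r^{O(1)}2^{-\gamma r}\big)^z\le2^{-\gamma rz/2}\le2^{-2Lr}.$$
A union bound over the $2^{Lr}$ choices of $T_1,\dots,T_L$ proves (e).

*Property (c).* Fix $A$, and let $f_A$ be the fraction of $A$-exceptional tuples in $[M]^{K-1}$. Consider sequences $(I'_1,J_1,\dots,I'_l,J_l)$, and let $U_i$ be the set of indices in the first $i$ pairs. Call $I'_i$ fresh if its entries are distinct and avoid $U_{i-1}$. Call the sequence valid if $J_i$ is a witness for $I'_i$ whenever $I'_i$ is fresh, and $J_i=\emptyset$ otherwise.

Let $\xi_l$ be the number of valid sequences of length $l$, divided by $M^{(K-1)l}$. Then $\xi_r\ge f_A^r$. We claim that
$$\mathbb E\xi_l\le(\lambda+o(1))\,\mathbb E\xi_{l-1}.$$

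Fix a prefix of length $l-1$ and reveal the sets indexed by $U_{l-1}$, which decide its validity. The non-fresh tuples form a fraction $O(r/M)=o(1)$. For a fresh $I'_l$, the witnesses not contained in $U_{l-1}\cup I'_l$ have expected number at most $\lambda+o(1)$, by (1). There remain $O(r^K)$ candidates $J$, of two kinds.

- If $J$ omits an entry $u$ of $I'_l$, it can be a witness only if $S_u\subseteq S_J$ and $|S_J|\le2r/3$. This has probability at most $(1-p)^{r/3}$.
- If $J=I'_l\cup\{v\}$ with $v\in U_{l-1}$, it can be a witness only if $|S_v\triangle A|>\sqrt r$ and $S_v\triangle A\subseteq S_{I'_l}$. This has probability at most $2^{-\sqrt r}$.

The claim follows. Hence $\mathbb Ef_A^r\le(5\lambda/4)^r$, and $\Pr(f_A>5\lambda)\le4^{-r}$. With probability $1-o(1)$, we have $f_A\le5\lambda$ for all $A$.

*Choice of the $N$ sets.* Call $I\in[M]^K$ irregular if it is atypical, or if $S_I=S_J$ where $J$ is an atypical $K$-set or has fewer than $K$ elements. Let $I$ have distinct entries.

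Since $S_I$ is uniform, the sets $J$ disjoint from $I$ contribute probability $O(e^{-r^{1/3}})+O(M^{K-1}2^{-r})$. For each of the $O(M^{K-j})$ sets $J$ with $|J\cap I|=j\in[1,K-1]$, reveal the sets indexed by $J$ and apply Lemma 2 to $I$. These contribute $O(2^{-\gamma r})$ in total, apart from the event that $I$ is atypical. Tuples with repeated entries form a fraction $O(1/M)$. Thus the expected fraction of irregular tuples is $O(e^{-r^{1/3}})$.

A random set lies within distance $r^{3/4}$ of a given typical set with probability at most $2^{-h(p)r+o(r)}$, where $h$ is the binary entropy. Since $p<1/2$, we have $h(p)>-\log_2(1-p)=1/K$.

Delete $u$ if $S_u$ is atypical, if it is within distance $r^{3/4}$ of another set, or if more than a fraction $1/r$ of the tuples starting with $u$ are irregular. By the preceding bounds, the expected number of deletions is $o(N/r)$. So with probability $1-o(1)$ we can keep $N$ of the remaining sets.

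These sets satisfy (a) and inherit (e). They satisfy (c) with the bound $5\lambda+o(1)$. By (a), if $(u,I')$ is neither good nor irregular, then $I'$ is $S_u$-exceptional. This gives (d).

Finally, by Hoeffding's inequality and a union bound, with probability $1-o(1)$ every trace on every $E$ with $|E|\le\log_2r$ has frequency within $r^{-2}$ of its expectation among the $M$ sets. Deleting a fraction $O(1/r)$ of them gives (b). □

We use (b) mostly in the following form. Up to an error $O(1/r)$, the set $S_{I'}$ contains the points of $E$ independently, each with probability less than $1/2$.

The next lemma is deterministic. It shows that each row removed from the core costs a definite number of unions, whatever replaces it.

**Lemma 4.** *Let $r$ be large, let $N\ge2^{\sqrt r}$, and let $S_1,\dots,S_N$ satisfy (a)–(e). Let $T_1,\dots,T_N\subseteq[r]$ be arbitrary, and suppose that exactly $t\ge1$ of the sets $S_u$ do not occur among them. Then there are at least $\lambda tN^{K-1}$ good tuples $I$ such that the family $T$ does not generate $S_I$.*

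*Proof.* Suppose not. For each good $K$-set $I$ whose union is generated by $T$, choose $\psi(I)\subseteq[N]$ with $|\psi(I)|\le K$ and $T_{\psi(I)}=S_I$. Good sets have distinct unions, so $\psi$ is injective.

Call $J\in[N]^K$ *used* if it is an ordering of a $K$-set $\psi(I)$, and then put $\varphi(J)=I$. For uniform $I,J\in[N]^K$ and any family $\mathcal F$ of $K$-sets, injectivity gives
$$\Pr(J\text{ used},\ \varphi(J)\in\mathcal F)\le\Pr(I\in\mathcal F).\tag{2}$$
Only $O(N^{K-1})$ sets $\psi(I)$ have fewer than $K$ elements. By (d) and our assumption, $J$ is used with probability at least $1-7\lambda-o(1)$.

*Step 1: indices of $S$ are correlated with indices of $T$.* For $J=(a_1,\dots,a_K)$, define
$$w(a,u)=\Pr(J\text{ used},\ u\in\varphi(J)\mid a_1=a),\qquad\eta=\frac{\lambda}{4CK^2}.$$
Call $a$ and $u$ *partners* if $w(a,u)\ge\eta$. We have $\sum_uw(a,u)\le K$, and (2) gives $\sum_aw(a,u)\le K$. So each index has at most $K/\eta$ partners.

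Call a used $J$ deficient if some $u\in\varphi(J)$ has no partner in $J$. We claim that
$$\Pr(J\text{ deficient})\le14\lambda+o(1).\tag{3}$$

Extend $J$ to a sequence $a_1,\dots,a_L$ of independent uniform indices. They are distinct with probability $1-o(1)$. For a $K$-set $B\subseteq[L]$, let $J_B=(a_i)_{i\in B}$. Let $d(u)$ count the sets $B$ for which $J_B$ is used and $u\in\varphi(J_B)$. Call $u$ rare if $d(u)\le\lambda R/(CL)$.

When the $a_i$ are distinct, the sets $\varphi(J_B)$ are distinct. Apply (e) to $T_{a_1},\dots,T_{a_L}$. At most $6\lambda R$ of the sets $\varphi(J_B)$ are not contained in $V$, and at most $|V|\lambda R/(CL)\le\lambda R$ contain a rare index of $V$. By symmetry, the probability that $J$ is used and $\varphi(J)$ contains a rare index is at most $7\lambda+o(1)$.

Now condition on a deficient $J$, and let $u\in\varphi(J)$ have no partner in $J$. Splitting the sets $B$ according to whether $|B\cap[K]|$ is zero, one or larger gives
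$$\frac{\mathbb E\,d(u)}R\le\frac KN+\frac{K^2\eta}L+O(L^{-2})\le\frac{\lambda}{2CL}.$$
By Markov's inequality, $u$ is rare with conditional probability at least $1/2$. This proves (3).

*Step 2: partners are usually almost equal.* Let $a$ and $u$ be partners. Injectivity gives at least $\eta N^{K-1}$ tuples $I'$ with $T_a\subseteq S_u\cup S_{I'}$. Choose a constant $\ell$ with $2^{-\ell}\le\eta/2$. Then (b) implies
$$|T_a\setminus S_u|<\ell.\tag{4}$$

Only $O(N)$ pairs $u\ne v$ have a common partner. By (2), $\varphi(J)$ contains such a pair with probability $o(1)$. Outside this event, if $J$ is used and not deficient, the partner relation gives a bijection between $\varphi(J)$ and the entries of $J$.

For each pair of partners with $|S_u\setminus T_a|>\sqrt r$, fix a set $E_{a,u}\subseteq S_u\setminus T_a$ of size $\lfloor\log_2r\rfloor$. If this pair occurs in the bijection, then $E_{a,u}$ is covered by the other sets $T_b$ with $b\in J$. By (4), all but $K\ell$ points of $E_{a,u}$ then lie in $S_{\varphi(J)\setminus\{u\}}$. Each $u$ has boundedly many partners, so (b) and (2) show that this happens with probability $o(1)$.

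Define $\pi(a)=u$ whenever $|T_a\triangle S_u|\le\sqrt r+\ell$. By (a), there is at most one such $u$. Call $J$ *matched* if it is used, $\pi$ is defined on its entries, and $\varphi(J)=\{\pi(a_1),\dots,\pi(a_K)\}$. We have shown that
$$\varepsilon:=\Pr(J\text{ not matched})\le21\lambda+o(1)\le22\lambda.$$
The map $J\mapsto\pi(J)$ is injective on matched ordered tuples. Indeed, $\varphi(J)$ determines the entries of $J$, and $\pi$ is injective on those entries.

*Step 3: most sets agree exactly.* Let $f(a)=\Pr(J\text{ not matched}\mid a_1=a)$, and call $a$ *reliable* if $f(a)\le0.1$. The variables $f(a_i)-\varepsilon$ are mutually orthogonal projections of the centered indicator that $J$ is not matched. Hence $K\operatorname{Var}f\le\varepsilon$. By Chebyshev's inequality, the fraction of unreliable indices is at most
$$\frac{\varepsilon}{K(0.1-\varepsilon)^2}\le\frac{0.04}K.$$

Let $a$ be reliable. If $x\in T_a\setminus S_{\pi(a)}$, then $x\in S_{\pi(J')}$ for every matched $(a,J')$. By injectivity, $\Pr(x\in S_{I'})\ge0.9$, which contradicts (b). So $T_a\subseteq S_{\pi(a)}$ for every reliable $a$.

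If instead $x\in S_{\pi(a)}\setminus T_a$, then $x\in T_{J'}\subseteq S_{\pi(J')}$ for every matched $(a,J')$ with reliable entries. This gives $\Pr(x\in S_{I'})\ge0.86$, again a contradiction. Thus $T_a=S_{\pi(a)}$ for every reliable $a$.

At least $0.95N^K$ tuples are matched and have reliable entries. Their images under $\pi$ are distinct and involve only sets $S_u$ that occur in $T$. Therefore
$$(1-t/N)^K\ge0.95.\tag{5}$$

*Step 4: no set can be missing.* Let $U$ index the $t$ missing sets, and relabel $T$ so that $T_u=S_u$ for $u\notin U$. If a good $I$ meets $U$ and $\psi(I)$ is defined, then $\psi(I)$ also meets $U$. Otherwise $S_I$ would have a second representation in $S$.

By (5), at least $Kt(N-t)^{K-1}\ge0.95KtN^{K-1}$ tuples meet $U$. Among them:

- at most $6\lambda KtN^{K-1}$ are not good, by (d);
- fewer than $\lambda tN^{K-1}$ are good and have a union that $T$ does not generate;
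- $O(tN^{K-2})$ have $|\psi(I)|<K$.

Hence there are at least $0.9KtN^{K-1}$ used tuples $J$ such that both $J$ and $\varphi(J)$ meet $U$. By symmetry and averaging, there is $a\in U$ such that $(a,J')$ is one of them for at least a fraction $0.9$ of all $J'\in[N]^{K-1}$.

Discard the $J'$ that meet $U$ or are $T_a$-exceptional. By (5) and (c), a fraction at least $0.8$ of $[N]^{K-1}$ remains. For each remaining $J'$, we have $\varphi(a,J')=J'\cup\{v\}$, where $v\in U$ and $|S_v\triangle T_a|\le\sqrt r$. By (a), the index $v$ does not depend on $J'$.

Since $S_v$ does not occur in $T$, there is a point $x\in S_v\triangle T_a$. The identity $T_a\cup S_{J'}=S_v\cup S_{J'}$ forces $x\in S_{J'}$ for every remaining $J'$. This contradicts (b). □

**Theorem 2.** *Let $\mathbf S$ be a core given by Lemma 3, and let $\mathbf H$ be $K_H$-complete. Let $\mathbf W$ have $m\ge2r_1r_2/\lambda$ independent rows, each uniform among the vectors with exactly $K$ ones. With probability $1-o(1)$, every sparse BMTF of $\mathbf W\circ\mathbf S\circ\mathbf H$ with ranks $(r_1,r_2)$ has, up to permutations, the same $\mathbf S$ and $\mathbf H$, and differs from $\mathbf W$ in at most $7\lambda m$ rows.*

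*Proof.* Put $\mathbf Y=\mathbf W\circ\mathbf S$. By (b), a row of $\mathbf Y$ shows any given pattern on $K_H+1$ coordinates with probability $2^{-K_H-1}+o(1)$. A union bound shows that $\mathbf Y$ is $K_H$-cover-free with probability $1-o(1)$. By Lemma 1, any competing factorization then satisfies $\mathbf H'=\mathbf H$ and $\mathbf W'\circ\mathbf S'=\mathbf Y$, after a permutation.

Up to the order of their rows, at most $N^t2^{rt}\le4^{rt}$ cores $\mathbf S'$ miss exactly $t$ rows of $\mathbf S$. By Lemma 4, each of them generates all rows of $\mathbf Y$ with probability at most $e^{-\lambda tm/N}\le e^{-2rt}$. Since $\sum_{t\ge1}(4/e^2)^{rt}=o(1)$, with probability $1-o(1)$ every competing core is a row permutation of $\mathbf S$.

Each good row of $\mathbf W$ is then determined. By (d) and the law of large numbers, at most $7\lambda m$ rows are not good, with probability $1-o(1)$. □

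For fixed $K$ and $\lambda$, the number of rows has optimal order when $r_1=2^{\Omega(r_2)}$. Indeed, $\Omega(r_1\log r_1)$ random rows are needed just to make every cluster nonempty.

*Proof of Theorem 1(i).* Take $\mathbf H$ to be $K_H$-complete.

Suppose first that $N\ge2^{\sqrt r}$. Apply Lemma 3 with $\lambda=2^{-16}$, and let the rows of $\mathbf W$ be all good $K$-sets and all singletons. By (b), $\mathbf S$ is $K_H$-cover-free, and hence so is $\mathbf W\circ\mathbf S$. Lemma 1 determines $\mathbf H$ and $\mathbf W\circ\mathbf S$, and Lemma 4 determines $\mathbf S$.

The good rows of $\mathbf W$ are then determined by definition. So are the singletons: $S_v\subseteq S_u$ implies $|S_u\triangle S_v|\le2r^{2/3}$, and hence $v=u$ by (a).

Now suppose that $r\le N<2^{\sqrt r}$, and choose $\mathbf S$ uniformly at random. The probability that $\mathbf S^\top$ is not $K$-cover-free, or that $\mathbf S$ is not $K_H$-cover-free, is at most
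$$N^{K+1}(1-2^{-K-1})^r+r^{K_H+1}(1-2^{-K_H-1})^N=o(1).$$
Take $\mathbf W^\top$ to be $K$-complete. Apply Lemma 1 first to $(\mathbf W\circ\mathbf S)\circ\mathbf H$ and then to $\mathbf S^\top\circ\mathbf W^\top$. □

## IV. Non-identifiability via universal cores

Without sparsity, identifiability fails because the identity core fits all data and leaves a cluster unused [1]. The sparse counterpart of the identity is a family that generates every subset of $[r]$, called a *$K$-base*.

Splitting $[r]$ into $K$ equal parts and taking all nonempty subsets of each part gives a $K$-base of size $K(2^{r/K}-1)$. Frein, Lévêque and Sebő [14] conjectured that this is optimal, whether or not the unions must be disjoint. Ellis and Sudakov [15] proved it for disjoint unions and large $r$ divisible by $K$. To match Theorem 1(i), we need a base that is smaller by a factor of about $e$. It must therefore use overlapping unions, and for $K\ge45$ the bound below is smaller than the conjectured value.

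We cover most sets by a random construction and treat the rest separately, as is done for covering codes [16]. We also use a hitting set for combinatorial rectangles; see [17].

The probabilistic tool is the Chen–Stein bound [18, Thm. 2]. Let $Y_\alpha$ be finitely many indicators, each a function of some members of a family of independent variables. Write $\alpha\sim\beta$ if they share a variable. Then the total variation distance between $(Y_\alpha)$ and independent Poisson variables with the same means is at most an absolute constant times
$$\sum_{\alpha\sim\beta}\mathbb EY_\alpha\,\mathbb EY_\beta+\sum_{\alpha\sim\beta,\ \alpha\ne\beta}\mathbb E[Y_\alpha Y_\beta].\tag{6}$$

**Lemma 5.** *For large $r$, there is a $K$-base with fewer than $\big((4K)^8K!\,2^r\big)^{1/K}$ members.*

*Proof.* Put $D=2K$, $Q=D^5$ and $s=D^4-2D^3$, and define $\tau>0$ by
$$\frac{\tau^K(K-1)^{K-1}}{(K-1)!}=16D^8.$$
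Split $[r]$ into blocks $P_0,\dots,P_D$ of sizes $b_d=r/(D+1)+O(1)$, and put $\mu_d=2^{b_d/K}$. Draw the following random sets independently, each inside the indicated block.

- In $P_0$, draw $A_1,\dots,A_F$, where $F=\lceil(K-1)\tau\mu_0\rceil$, and a list $\mathcal L_0$ of $\lceil\tau\mu_0/(16D^6)\rceil$ sets.
- In each $P_d$ with $d\ge1$, draw a list $\mathcal A_{d,i}$ of $\lceil\mu_d\rceil$ sets for every $i\in[F]$, and a list $\mathcal L_{d,c}$ of $\lceil\mu_d/D\rceil$ sets for every color $c\in[Q]$.

For $Z\subseteq[r]$, write $Z_d=Z\cap P_d$. When possible, fix a representation of $Z_0$ as the union of a member of $\mathcal L_0$ and sets $A_{i_1},\dots,A_{i_{K-1}}$ with distinct indices. Make this choice using only $Z_0$ and the sets drawn in $P_0$. Color $c$ is *available* in block $d$ if $Z_d$ is the union of one member from each of $\mathcal L_{d,c},\mathcal A_{d,i_1},\dots,\mathcal A_{d,i_{K-1}}$.

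Let $\mathcal E_0$ be the family of $Z$ for which $Z_0$ has no representation. For $d\ge1$, let $\mathcal E_d$ be the family of other $Z$ with fewer than $s$ available colors in block $d$. Membership in $\mathcal E_d$ depends only on $Z\cap(P_0\cup P_d)$.

*Step 1: the families $\mathcal E_d$ are small.* Consider a block of size $b$. A given $K$-tuple of independent random sets is typical with union $Z_d$ with probability at most $2^{-b}$. These probabilities sum to $1-o(1)$ over $Z_d$. They therefore equal $(1-o(1))2^{-b}$ for all but a fraction $o(1)$ of the sets $Z_d$.

Fix such a $Z_d$, and let $Y_\alpha$ indicate this event for each candidate representation $\alpha$. There are $O(2^b)$ candidates, and each shares exactly $j$ sets with $O(2^{(K-j)b/K})$ others. By Lemma 2, the quantity (6) is $O(2^{-b/K}+2^{-\gamma b})=o(1)$.

Thus the number of typical representations in $P_0$ is asymptotically Poisson with mean $D^2$. In each other block, the numbers for the $Q$ colors are asymptotically independent Poisson variables with mean $1/D$. We have
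$$D^4-D^3/2\le Q(1-e^{-1/D})\le D^4.$$
By Chernoff's bound, fewer than $s$ colors are available with probability at most $e^{-9D^2/8}+o(1)$. We can therefore fix the random sets so that the densities of $\mathcal E_0,\dots,\mathcal E_D$ sum to at most $\delta=(D+2)e^{-D^2}$.

*Step 2: generating the sets outside these families.* There is a set $\Gamma\subseteq[Q]^D$ of at most $16D^{D+6}$ points that meets every product of $D$ sets of size $s$. To see this, note that $(s/Q)^D\ge D^{-D}/16$. So $16D^{D+6}$ random points miss a given product with probability at most $e^{-D^6}$, while there are at most $2^{D^6}$ products.

Put two kinds of sets in the base:

- all $A_i\cup E_1\cup\dots\cup E_D$ with $i\in[F]$ and $E_d\in\mathcal A_{d,i}$;
- all $E_0\cup E_1\cup\dots\cup E_D$ with $E_0\in\mathcal L_0$, $E_d\in\mathcal L_{d,c_d}$ and $(c_1,\dots,c_D)\in\Gamma$.

There are at most $((K-1)\tau+o(1))2^{r/K}$ sets of the first kind and $(\tau+o(1))2^{r/K}$ of the second. If $Z$ belongs to no $\mathcal E_d$, some point of $\Gamma$ consists of available colors. Joining the representations in the blocks writes $Z$ as the union of $K-1$ sets of the first kind and one of the second.

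*Step 3: generating each $\mathcal E_d$.* Put $z=\lfloor(r+\log_2\delta)/K\rfloor$. Since $|P_0\cup P_d|<r/K$, we can choose $K-1$ disjoint sets of size $z$ outside $P_0\cup P_d$. Add all their subsets to the base. Also add the traces of the members of $\mathcal E_d$ on the remaining $r-(K-1)z$ points.

These sets generate $\mathcal E_d$. Since membership in $\mathcal E_d$ depends only on the remaining points, their number is at most
$$(K-1)2^z+\delta\,2^{r-(K-1)z}\le2^K\delta^{1/K}2^{r/K}.$$

For every $K\ge2$, we have $(D+1)2^K\delta^{1/K}\le2.5\,(5e^{-4})^K<0.1$. So the whole base has at most $(K\tau+0.1)2^{r/K}$ members. Finally,
$$(K\tau)^K=16D^8K!\Big(\frac K{K-1}\Big)^{K-1}.$$
In particular $K\tau\ge K/e$, and hence
$$(K\tau+0.1)^K\le2(K\tau)^K\le32e\,(2K)^8K!<(4K)^8K!.\qquad\square$$

*Proof of Theorem 1(ii).* The hypothesis gives $N^K/K!\ge(4K)^82^r$. By Lemma 5, there is a $K$-base with fewer than $N$ members. Let $\mathbf S'$ list them as its first rows.

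For any sparse BMTF $\mathbf X=\mathbf W\circ\mathbf S\circ\mathbf H$, the base generates every row of $\mathbf W\circ\mathbf S$. Hence $\mathbf X=\mathbf W'\circ\mathbf S'\circ\mathbf H$, where $\mathbf W'$ has at most $K$ ones per row and does not use the remaining rows of $\mathbf S'$. Filling those rows with zeros, or with ones, gives two factorizations whose cores have different numbers of ones. They are not related by permutations. □

## V. Conclusion

With overlap $K$, the least number of column clusters that allows $r_1$ row clusters to be identified is $\log_2\binom{r_1}{K}+O(\log K)$, with an absolute implied constant. An unknown core therefore costs only a constant number of column clusters beyond the counting bound for decoding with a known one. This holds even though, for large $K$, no core in this range separates all membership patterns.

The results concern exact factorizations with fixed $K$ and large ranks. They leave a window of width $O(\log K)$ in $r_2$, and they do not provide an efficient algorithm. It remains open whether the core in Theorem 2 can be found in polynomial time from $O(r_1r_2)$ rows, and how the threshold changes under noise.

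## References

[1] C. Kolomvakis, A. Vandaele, and N. Gillis, "Boolean matrix tri-factorization," in *Proc. ICASSP*, 2025.

[2] S. Miron, M. Diop, A. Larue, E. Robin, and D. Brie, "Boolean decomposition of binary matrices using a post-nonlinear mixture approach," *Signal Processing*, vol. 178, 2021.

[3] D. DeSantis, E. Skau, D. P. Truong, and B. Alexandrov, "Factorization of binary matrices: Rank relations, uniqueness and model selection of Boolean decomposition," *ACM Trans. Knowl. Discov. Data*, vol. 16, 2022.

[4] E. Ceulemans and I. Van Mechelen, "Uniqueness of N-way N-mode hierarchical classes models," *J. Math. Psychol.*, vol. 47, 2003.

[5] M. Lin and G. Xu, "Characterizing identifiability in Boolean factor models," arXiv:2610.02682, 2026.

[6] S. Chen, Z. Song, R. Tao, and R. Zhang, "Symmetric sparse Boolean matrix factorization and applications," in *Proc. ITCS*, 2022.

[7] S. Saha, G. Barbarino, and N. Gillis, "Identifiability of nonnegative Tucker decompositions, Part I: Theory," arXiv:2505.12713, 2025.

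[8] T. Mu, "Sparsity induced identifiability in matrix tri-factorisation," arXiv:2607.27507, 2026.

[9] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[10] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Inf. Transm.*, vol. 18, 1982.

[11] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] M. B. Malyutov, "The separating property of random matrices," *Mat. Zametki*, vol. 23, 1978.

[13] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

[14] Y. Frein, B. Lévêque, and A. Sebő, "Generating all sets with bounded unions," *Combin. Probab. Comput.*, vol. 17, 2008.

[15] D. Ellis and B. Sudakov, "Generating all subsets of a finite set with disjoint unions," *J. Combin. Theory Ser. A*, vol. 118, 2011.

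[16] M. Krivelevich, B. Sudakov, and V. H. Vu, "Covering codes with improved density," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[17] N. Linial, M. Luby, M. Saks, and D. Zuckerman, "Efficient construction of a small hitting set for combinatorial rectangles in high dimension," *Combinatorica*, vol. 17, 1997.

[18] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.
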